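# Sharp Limits of Continual Representation Learning with Frozen Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zero-forgetting continual representation learning (CRL), each task adds a small frozen increment to a shared representation. Li, Li, Asif and Oymak (2022) bound the risk of this procedure up to mismatch terms, and ask how tight their bounds are for linear models. We determine, with exact constants, the best risk that any such procedure can attain in the high-dimensional Gaussian linear model. It is given by a matrix recursion in which a task enters only through its head and the product of its sample size and update size. One pruned gradient step per task attains it. In a polynomial range of task sizes the result holds even for noiseless labels. There, tasks with $N$ samples in dimension $d$ must freeze exactly $d/N$ times the information needed to store the representation. The recursion also turns task ordering into a scheduling problem: learning large tasks first attains at least three quarters of the best error exponent, but need not be optimal.

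## 1 Introduction

Zero-forgetting methods such as PackNet (Mallya and Lazebnik, 2018) let each task train a few new weights and then freeze them. Li et al. (2022) model this by a representation $\phi^t=\phi^{t-1}+\phi^t_{\rm new}$, whose increment is fitted on the $N$ samples of task $t$ alone.

When $T$ tasks are trained jointly, Li et al. show that the tasks share the sample cost of the representation. When the tasks are trained in sequence, they suggest giving each increment a $1/T$ share of the complexity. They then bound the cumulative excess risk by a population mismatch plus $T^2\big(\varepsilon_0+\sqrt{\tilde O(\mathcal C)/N}\big)$. Here $\mathcal C$ is the complexity of one head and one increment, and $\varepsilon_0$ is the slack in a compatibility assumption. They leave tightness for linear models open. We study that question for all algorithms at once:

> *If every task may freeze only a small increment, what is the best risk that each task can attain?*

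- **The optimal risk.** Theorem 1 gives the answer up to $o(1)$, for arbitrary sequences of heads and for sample sizes and update sizes that vary across tasks. The main difficulty is the lower bound. We show that the part of the representation not yet learned hurts every learner exactly as much as independent label noise does.

- **Capacity.** In the noiseless model, reducing the risk of an $r\times d$ representation from $1$ to $\delta$ takes $\frac{rd^2}{2N}\log\frac1\delta$ frozen nats. Storing the representation to the same accuracy takes $\frac{rd}{2}\log\frac1\delta$ (Corollary 1).

- **Task order.** Li et al. recommend learning large tasks first. For noiseless tasks with heads in general position, this is the longest-processing-time rule for scheduling on $r$ machines. The correspondence determines how good the recommendation is (Corollary 2).

## 2 Related Work

**Continual and lifelong learning.** Balcan et al. (2015), Cao et al. (2022) and Wang et al. (2025) bound the total sample complexity of lifelong representation learning. Their learners may draw enough samples to solve some tasks from scratch, whereas all our tasks have $o(d)$ samples. Peng and Risteski (2022) and Chen et al. (2022) prove obstructions to avoiding forgetting. In our model nothing is forgotten, and the obstruction is to forward transfer.

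**Estimation with limited communication.** A sequence of frozen increments is a sequential communication protocol. Duchi et al. (2014) and Braverman et al. (2016) prove lower bounds of this kind for Gaussian means and fixed-design regression. Sharp constants are known for the Gaussian location model (Oohama, 1998; see also Kim, 2026).

The closest technique is that of Barnes, Han and Özgür (2020), whose outline we follow: bound the Fisher information of each message, add, and apply the van Trees inequality. For $r=1$, in the notation below, their argument gives a risk of order at least $(1+\sigma^{-2}\sum_t\epsilon_t)^{-1}$. This has the right order at constant noise. It is not sharp, and it vanishes as $\sigma\to0$, where the true risk is $e^{-\sum_t\epsilon_t}$. Lemmas 1 and 2, which to our knowledge are new, close this gap.

**Noiseless regression with limited memory.** Following Sharan et al. (2019), OpenAI (2026) showed that a learner with $O(d^2)$ bits of rewritable memory needs $\Omega(d\log\frac1\delta)$ noiseless samples. Our learner is more restricted, since it appends only $b$ nats per task. Its sample complexity is larger, namely $(1+o(1))\frac{d^2}{2b}\log\frac1\delta$ for $r=1$.

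## 3 Setting and the Pruned Gradient Algorithm

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The traceless part of a $d\times d$ matrix is $A^\circ=A-\frac{\operatorname{tr}A}{d}I$. Logarithms are natural, and $C$ denotes a constant that may change from line to line.

**Model.** We use a linear Gaussian version of the shallow network in Section 5 of Li et al. Fix $r$ and an $r\times r$ matrix $\Sigma_0\succ0$, and let $d\to\infty$. The true representation is
$$W^\star=W_{\rm frz}+\Delta\in\mathbb R^{r\times d}.$$
The initial features $W_{\rm frz}$ are known and satisfy $\|W_{\rm frz}\|\le1$. The columns of $\Delta$ are independent $\mathcal N(0,\Sigma_0/d)$. Task $t\le T$ has a deterministic unit head $v_t\in\mathbb R^r$ and a dataset $\mathcal S_t$ of $N_t$ independent samples
$$x\sim\mathcal N(0,I_d),\qquad y=\langle w_t,x\rangle+\sigma z,\qquad w_t=W^{\star\top}v_t,\qquad z\sim\mathcal N(0,1).$$
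The noise level $\sigma\in[0,1]$ may depend on $d$. Both $\sigma$ and $\Sigma_0$ are known.

**Definition 1 (Frozen-update learner).** At time $t$ the learner selects an increment $m_t$ among at most $e^{b_t}$ options, and outputs a predictor $f_t$. Both are arbitrary measurable functions of $\mathcal S_t$, of $m_1,\dots,m_{t-1}$, and of a shared random seed. Its excess risk is $\mathcal R_t=\mathbb E(f_t(x)-\langle w_t,x\rangle)^2$, where the expectation includes $\Delta$.

No architecture is imposed, and $f_t$ may be arbitrarily complex. A class of metric dimension $\mathcal C$ has a cover at precision $1/\mathrm{poly}(d)$ with $b_t=O(\mathcal C\log d)$. So the sequential procedure of Li et al., run at that precision, is such a learner. Some limit on precision is needed, because one real weight could encode a whole dataset.

Define $\Lambda_t=\Sigma_t^{-1}$ by
$$\Lambda_t=\Lambda_{t-1}+\epsilon_t\,\frac{v_tv_t^\top}{\sigma^2+v_t^\top\Sigma_{t-1}v_t},\qquad \epsilon_t=\frac{2N_tb_t}{d^2}.\tag{1}$$

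**Algorithm 1 (Pruned gradient).** Start from $\hat W_0=W_{\rm frz}$ and $\hat\Sigma_0=\Sigma_0$, and put $R=2+\|\Sigma_0\|^{1/2}$. For task $t$:

1. *Head.* Average $y\,W_{\rm frz}x$ over $\lceil\sqrt{N_t}\rceil$ samples. Let $\hat v_t$ be the nearest point of a fixed $(1/d)$-net of the unit sphere. If the heads are revealed, use $\hat v_t=v_t$ instead. Predict linearly with $\hat W_{t-1}^\top\hat v_t$, projected onto the ball of radius $R$.
2. *Gradient.* Let $g$ be the average of $(y-\hat v_t^\top\hat W_{t-1}x)\,x$ over the other samples.
3. *Pruning.* Rotate $g$ by a fresh uniform rotation drawn from the seed. In each of $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates, keep the sign of the entry of largest magnitude, and set all other entries to zero. Normalize and rotate back to get a unit vector $s$.
4. *Scaling.* Let $\gamma$ be $\min(|g|,d^2)$ rounded down to a multiple of $1/d$. Put $\hat g=\gamma s/\mu$, where $\mu=\mathbb E\langle s,g/|g|\rangle$ depends only on $k$ and $d$.
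5. *Freezing.* Set $\hat W_t=\hat W_{t-1}+\epsilon_t\hat a_t\hat g^\top$, where $\hat a_t=\hat\Sigma_{t-1}\hat v_t/(\sigma^2+\hat v_t^\top\hat\Sigma_{t-1}\hat v_t)$. Update $\hat\Sigma$ by (1) with $\hat v_t$ in place of $v_t$.

The increment is described by $\hat v_t$, $\gamma$ and the $k$ signed positions, which takes at most $k\log(2d/k)+C\log d$ nats. We take the largest $k\le d/2$ for which this is at most $b_t$. Compression after a random rotation is standard (Suresh et al., 2017), and $\hat a_t$ is a Kalman gain. Our contribution is to show that nothing does better.

## 4 The Optimal Risk of Continual Representation Learning

**Assumption 1 (Many small tasks).** We have $\sum_t\epsilon_t=O(1)$. Uniformly in $t$, we have $N_t\to\infty$, $b_t/\log d\to\infty$, and one of the following:

- (a) $N_t+b_t=o(\sigma^2d)$;
- (b) $N_t+b_t=o(d^{1/5})$, with any $\sigma\in[0,1]$.

For fixed $\sigma>0$, condition (a) says only that tasks and increments are small compared with $d$. Condition (b) includes noiseless labels.

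**Theorem 1.** *Under Assumption 1, the following hold uniformly in $t\le T$.*

*(i) Every frozen-update learner, even one that knows all the heads, satisfies*
$$\mathcal R_t\ge v_t^\top\Sigma_tv_t-o(1).$$

*(ii) If $W_{\rm frz}$ has orthonormal rows, or if the heads are revealed, Algorithm 1 satisfies*
$$\mathcal R_t\le v_t^\top\Sigma_tv_t+o(1).$$

**Proof sketch:** For (i), we track the Fisher information of the posterior of $W^\star$. The lemmas of Section 6 bound the information added by an increment in terms of the information already present, and this yields (1). For (ii), the second moment of the algorithm's error obeys the same recursion to first order. The proof is in Appendix A.

In words, an increment of $b$ nats retains a fraction $2b/d$ of the energy of a gradient. A task with $N$ samples therefore passes on only $2Nb/d$ samples' worth of information. Those samples carry noise of variance $\sigma^2+v_t^\top\Sigma_{t-1}v_t$, the label noise plus the current mismatch.

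A held-out task is covered by appending it as task $T+1$. Since $\epsilon_{T+1}\to0$, its optimal risk for head $v$ is $v^\top\Sigma_Tv+o(1)$.

## 5 Application to Capacity and Task Order

In this section $\Sigma_0=I$, and Assumption 1 and the hypothesis of Theorem 1(ii) hold. Proofs are in Appendix C.

**Corollary 1.** *Let $N_t=N$ and $B=\sum_tb_t$, and fix $\delta\in(0,1)$. Suppose that the held-out risk, averaged over an orthonormal basis of heads, is at most $\delta+o(1)$. Then, whatever the training heads,*
$$B\ge(1-o(1))\,\frac{rd^2}{2N}\Big[\log\frac1\delta+\sigma^2\Big(\frac1\delta-1\Big)\Big].$$
*This budget suffices when the training heads cycle through the basis and the $b_t$ are equal.*

**Interpretation:** The Gaussian rate–distortion function gives $\frac{rd}2\log\frac1\delta$ nats for storing $\Delta$ to this accuracy. At $\sigma=0$, freezing thus costs a factor of exactly $d/N$.

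Dividing the complexity among tasks also fails to divide the sample cost. Take $r=\sigma=1$, $T=\sqrt d$, $b_t=b=\sqrt d\log^2d$ and $N=d/\log^3d$. Joint least squares has vanishing risk. With infinite data, the first $O(T/\log d)$ tasks could write every coordinate of $W^\star$ to precision $1/d$, for a cumulative risk of $o(T)$. But $\sum_t\epsilon_t\to0$, so every frozen-update learner has cumulative risk at least $(1-o(1))T$. In this model, a bound $T^c\sqrt{\tilde O(b)/N}$ on the cost of finite samples therefore needs $c\ge3/2$, whatever the algorithm.

We turn to task order. Group the tasks into a fixed number $n\ge r$ of consecutive phases. Phase $j$ has head $u_j$, and its $\epsilon_t$ sum to $\beta p_j+o(1)$, where $p_j>0$ and $\beta\ge1$. If the phases have equal total budgets, $p_j$ is proportional to the per-task sample size of phase $j$. Start with $r$ empty machines and place $p_1,\dots,p_n$ in turn on a least loaded machine. Let $\mathrm{load}$ be the smallest final load.

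**Corollary 2.** *Let $\sigma=0$, let $u_0$ be a held-out head, and suppose that any $r$ of $u_0,\dots,u_n$ are linearly independent. As $d\to\infty$, the optimal held-out risk converges to a limit that is $\Theta(e^{-\beta\cdot\mathrm{load}})$, with constants independent of $\beta$.*

**Interpretation:** Three facts about ordering follow.

- **Large-first is always close to optimal.** Placing jobs in decreasing order gives a smallest load of at least $\frac{3r-1}{4r-2}>\frac34$ times that of the best assignment (Csirik et al., 1992).
- **Large-first can be suboptimal.** For $r=2$, the order $(3,3,2,2,2)$ gives risk $\Theta(e^{-5\beta})$, while $(3,2,2,3,2)$ gives $\Theta(e^{-6\beta})$.
- **Small-first can lose a factor $r$ in the exponent.** Take $r$ phases of size $1$ and $r-1$ phases of size $r$. Small-first has load $1$ and large-first has load $r$.

## 6 Theoretical Analysis of Adding One Task

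Call a density *regular* if it is a nondegenerate Gaussian density times a smooth function that is bounded, is bounded away from zero, and has bounded derivatives. Let $w\in\mathbb R^d$ have a regular density $\pi$, and put
$$S=\nabla\log\pi(w),\qquad J=\mathbb E|S|^2.$$

Let $y=Xw+\sigma z$ with $\sigma>0$, where $X\in\mathbb R^{N\times d}$ and $z\in\mathbb R^N$ are standard Gaussian and $w,X,z$ are independent. An increment $m$ is drawn given $(X,y)$. It takes at most $e^b$ values, each with conditional probability at least $e^{-4b}$. Assume $b\ge\log d$ and $N+b=o(d)$. Define
$$L_m(w)=\mathbb P(m\mid w),\qquad V=\mathbb E|\nabla\log L_m(w)|^2,\qquad h(w)=\sum_m\|(\nabla^2L_m(w))^\circ\|_F.$$

**Lemma 1.** *Uniformly in $\pi$, $\sigma$ and the rule for drawing $m$,*
$$V\le(1+o(1))\frac{2Nb}{\sigma^2+d^2/J}+C\,\frac{N+b}{d}\,\mathbb E h(w).$$

**Lemma 2.** *For large $d$,*
$$\mathbb Eh(w)\le C\min\Big\{\frac{Nb}{\sigma^2},\ N^4b(N+b)\frac{J}{d^2}\Big\}.$$

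**Discussion.** The usual argument fixes $w$ and uses the score $X^\top z/\sigma$, which diverges as $\sigma\to0$. Lemma 1 also integrates by parts in $w$, along the row space of $X$. This gives a second expression for $V$, which we mix with the first as in the proof of Stam's inequality (Blachman, 1965). The price is the curvature term $h$.

The second bound of Lemma 2 does not depend on $\sigma$. It holds because averaging over $X$ removes high frequencies, an idea borrowed from velocity averaging (Golse et al., 1988).

Under either case of Assumption 1, the two lemmas give a sequence $\delta_d\to0$ such that
$$V\le2Nb\Big[\frac1{\sigma^2+d^2/J}+\delta_d\Big(1+\frac J{d^2}\Big)\Big].\tag{2}$$
The right side is increasing and concave in $J$. In case (b), $\delta_d$ does not depend on $\sigma$.

## 7 Conclusion and Discussion

In the Gaussian linear model, recursion (1) gives the optimal risk of every task in sequential CRL, and one pruned gradient step per task attains it.

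**Limitations and future directions.** The theorem keeps $r$ fixed and $\sum_t\epsilon_t$ bounded. It measures increments by description length, not by inference cost. For exactly noiseless labels we prove it only when $N_t+b_t=o(d^{1/5})$. We expect $o(d)$ to suffice but have not proved this. The corresponding law for nonlinear networks is also open.

## Organization of the Appendix

1. Appendix A proves Theorem 1, using (2).
2. Appendix B proves Lemmas 1 and 2.
3. Appendix C proves Corollaries 1 and 2.

## A Proof of Theorem 1

We record two facts first. Since $vv^\top\preceq(v^\top\Lambda^{-1}v)\Lambda$ for every $\Lambda\succ0$, any sequence of unit heads satisfies
$$\Lambda_0\preceq\Lambda_t\preceq e^{\sum_s\epsilon_s}\Lambda_0.\tag{3}$$

Next, in the setting of Section 6, the logarithm of the joint density of $(w,X,y,m)$ has $w$-gradient $S+X^\top z/\sigma$. Let $G(w;X,y,m)$ be a vector field with bounded $w$-derivative and $|G|=O(1+|w|)$. Integration by parts gives
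$$\mathbb E\big[\langle G,\,S+X^\top z/\sigma\rangle+\operatorname{div}_wG\big]=0.\tag{4}$$
Throughout, $P$ denotes the orthogonal projection onto the row space of $X$.

### A.1 The lower bound

**• Step 1: Reductions.** Our bound will be uniform over learners, so we may fix the seed. By Bessel's inequality, replacing $f_t$ by the linear predictor $\hat w_t=\mathbb E_x[f_t(x)x]$ does not increase the risk. Since $\mathbb P(|w_t|>R)\to0$ and $\mathbb E|w_t|^4\le C$, projecting $\hat w_t$ onto the ball of radius $R$ adds only $o(1)$.

Assume $\sigma>0$ until Step 4. With probability $d^{-3}$, independently for each task, replace $m_t$ by a uniformly random option. As $T=O(d^2)$, no replacement occurs with probability $1-o(1)$. The losses have bounded second moments, so the risks change by $o(1)$.

Every option now has probability at least $e^{-4b_t}$. The likelihood of a history is then bounded away from zero and smooth in $W^\star$, with bounded derivatives. Hence the law of $w_t$ given $m_{<t}$ is regular.

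**• Step 2: The information recursion.** Let $\mathsf S_t\in\mathbb R^{r\times d}$ be the gradient of the log posterior density of $W^\star$ given $m_{\le t}$. Put $\Gamma_t=d^{-2}\,\mathbb E\,\mathsf S_t\mathsf S_t^\top$. Since $\mathsf S_0=-d\Lambda_0\Delta$, we have $\Gamma_0=\Lambda_0$.

By Bayes' rule, $\mathsf S_t=\mathsf S_{t-1}+v_tF_t^\top$, where $F_t=\nabla_{w_t}\log\mathbb P(m_t\mid w_t,m_{<t})$. Given $(W^\star,m_{<t})$, the vector $F_t$ has mean zero. Therefore
$$\Gamma_t=\Gamma_{t-1}+d^{-2}\,\mathbb E|F_t|^2\,v_tv_t^\top.$$

Let $\bar J_t$ be the Fisher information of the law of $w_t$ given $m_{<t}$, averaged over $m_{<t}$. If $a^\top v_t=1$, shifting $W^\star$ by $a\xi^\top$ shifts $w_t$ by $\xi$. So the score of this law is $\mathbb E[\mathsf S_{t-1}^\top a\mid w_t,m_{<t}]$, and $\bar J_t\le d^2a^\top\Gamma_{t-1}a$. Minimizing over $a$ gives
$$\bar J_t\le d^2/(v_t^\top\Gamma_{t-1}^{-1}v_t).\tag{5}$$

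Apply (2) for each history, and then Jensen's inequality and (5):
$$\Gamma_t\preceq\Gamma_{t-1}+\epsilon_t\Big[\frac1{\sigma^2+v_t^\top\Gamma_{t-1}^{-1}v_t}+\delta_d(1+\|\Gamma_{t-1}\|)\Big]v_tv_t^\top.$$
Suppose $\Gamma_{t-1}\preceq c\Lambda_{t-1}$ with $c\ge1$. The fraction is then at most $c/(\sigma^2+v_t^\top\Sigma_{t-1}v_t)$. By (1) and (3), $\Gamma_t\preceq c(1+C\delta_d\epsilon_t)\Lambda_t$. Induction gives $\Gamma_t\preceq(1+o(1))\Lambda_t$ for all $t$.

**• Step 3: From information to risk.** Given $m_{<t}$, the estimate $\hat w_t$ is a bounded function of $(X,y)$. Apply (4) with $G=(I-P)(w_t-\hat w_t)$. This field is orthogonal to $X^\top z$ and has divergence $d-N_t$. Hence
$$d-N_t=-\mathbb E\langle G,S\rangle\le\big(\mathbb E|w_t-\hat w_t|^2\,\bar J_t\big)^{1/2}.$$
By (5) and Step 2, the risk is at least $(1-o(1))v_t^\top\Sigma_{t-1}v_t\ge v_t^\top\Sigma_tv_t-o(1)$.

**• Step 4: Noiseless labels.** Let $\sigma=0$, so that case (b) holds. Fix $d$ and a deterministic learner with $|\hat w_t|\le R$. Run it on labels with added noise $\sigma'z$.

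Each noiseless dataset has a Lebesgue density, because $N_t<d$. Translation is locally continuous in measure. So every measurable function of the noisy dataset converges in probability to its noiseless value as $\sigma'\downarrow0$. There are finitely many histories, so the increments and estimates converge in probability, and the risks converge.

In case (b), the error terms of Steps 1–3 do not depend on $\sigma'$. Since $\Sigma_t$ is continuous in $\sigma'$, the bound passes to the limit. ∎

### A.2 The upper bound

**• Step 1: Heads and gains.** If $W_{\rm frz}$ has orthonormal rows, the average in the first step of the algorithm has conditional mean $v_t+W_{\rm frz}\Delta^\top v_t$. Its mean squared distance from $v_t$ is $O(1/d+N_t^{-1/2})$. Under either hypothesis, then, $\max_t\mathbb E|\hat v_t-v_t|=o(1)$.

By (3), both $\Lambda_t$ and $\hat\Lambda_t=\hat\Sigma_t^{-1}$ stay in a fixed compact set of positive definite matrices. On this set the fraction in (1) is Lipschitz in $(\Lambda,v)$. Let $a_t=\Sigma_{t-1}v_t/(\sigma^2+v_t^\top\Sigma_{t-1}v_t)$. The discrete Grönwall inequality gives
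$$\max_t\mathbb E\zeta_t=o(1),\qquad \zeta_t:=|\hat v_t-v_t|+|\hat a_t-a_t|.$$

**• Step 2: Pruning.** The choice of $k$ gives $k\log(2d/k)=(1-o(1))b_t$ and $d/k\to\infty$. For $Z\sim\mathcal N(0,I_d)$,
$$\mu=\frac{\sqrt k\;\mathbb E\max_{j\le d/k}|Z_j|}{\mathbb E|Z|},\qquad\text{so}\qquad\mu^2=(1+o(1))\frac{2b_t}d.$$
By symmetry, $\mathbb E[s\mid g]=\mu g/|g|$.

Let $D_t=W^\star-\hat W_t$. Fix a constant $M$, and let $\tau$ be the first $t\ge0$ with $\|D_t\|_F>M$. Write $\mathbb E_t$ for expectation given $W^\star$, the past and $\hat v_t$. Put
$$e_t=w_t-\hat W_{t-1}^\top\hat v_t=D_{t-1}^\top v_t+\hat W_{t-1}^\top(v_t-\hat v_t).$$
On the event $\{\tau\ge t\}$ we have $\|\hat W_{t-1}\|\le1+2M$, so $e_t$ is bounded.

With $n=N_t-\lceil\sqrt{N_t}\rceil$, we have $\mathbb E_tg=e_t$ and $\mathbb E_t|g|^2=|e_t|^2+\big(d\sigma^2+(d+1)|e_t|^2\big)/n$. Also $0\le|g|-\gamma\le1/d+|g|^2/d^2$. Thus, on $\{\tau\ge t\}$,
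$$|\mathbb E_t\hat g-e_t|=o(1),\qquad\epsilon_t\,\mathbb E_t|\hat g|^2\le\sigma^2+|e_t|^2+o(1).$$

**• Step 3: The error recursion.** Let $K_t=D_tD_t^\top$, and define
$$\mathcal A_t(K)=(I-\epsilon_ta_tv_t^\top)K(I-\epsilon_ta_tv_t^\top)^\top+\epsilon_t(\sigma^2+v_t^\top Kv_t)\,a_ta_t^\top.$$
Expanding $D_t=D_{t-1}-\epsilon_t\hat a_t\hat g^\top$ and using Step 2 gives, on $\{\tau\ge t\}$,
$$\mathbb E_tK_t\preceq\mathcal A_t(K_{t-1})+\epsilon_t\big(C_M\zeta_t+o(1)\big)I.\tag{6}$$

The map $\mathcal A_t$ is affine and order preserving, and $\mathcal A_t(0)\succeq0$. Its linear part sends $I$ to at most $(1+C\epsilon_t)I$. By the Sherman–Morrison formula, $\mathcal A_t(\Sigma_{t-1})=\Sigma_t+O(\epsilon_t^2)$.

Put $\bar K_t=\mathbb E[K_t1_{\tau\ge t}]$, so that $\bar K_0=\Sigma_0$. By (6), $\bar K_t\preceq\mathcal A_t(\bar K_{t-1})+o(\epsilon_t)I$. Induction gives $\bar K_t\preceq\Sigma_t+o(1)I$.

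Taking traces in (6) and applying Grönwall's inequality gives $\mathbb E\operatorname{tr}K_{T\wedge\tau}\le C$ for large $d$, with $C$ independent of $M$. So $\mathbb P(\tau\le T)\le C/M^2$. Because the predictor is projected onto the ball of radius $R$,
$$\mathcal R_t\le\mathbb E\big[|e_t|^21_{\tau\ge t}\big]+C/M^2+o(1)\le v_t^\top\Sigma_tv_t+C/M^2+o(1).$$
Let $d\to\infty$ and then $M\to\infty$. ∎

## B Proofs of Lemmas 1 and 2

**Fact 1.** *Let $m$ range over at most $e^b$ values, with $b\ge1$.*

*(a) If $\theta$ is uniform on the unit sphere of $\mathbb R^n$ and $|a_m|\le1$, then $\mathbb E\max_m\langle a_m,\theta\rangle_+^2\le(2b+2)/n$.*

*(b) If each $G_m$ is symmetric and traceless with $\|G_m\|_F\le1$, then $\mathbb Ee^{|\langle G_m,X^\top X\rangle|/4}\le2e^{N/8}$ and $\mathbb E\max_m|\langle G_m,X^\top X\rangle|\le C(N+b)$.*

**Proof.** (a) For a standard Gaussian vector $Z$, we have $\mathbb P(\max_m\langle a_m,Z\rangle_+^2>s)\le\min(1,e^{b-s/2})$. This integrates to $2b+2$. Now write $Z=|Z|\theta$, where the factors are independent and $\mathbb E|Z|^2=n$.

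(b) Diagonalize $G_m$ and use $-\log(1-x)-x\le x^2$ for $|x|\le\frac12$. This gives $\mathbb Ee^{\pm x^\top G_mx/4}\le e^{1/8}$ for each row $x$ of $X$. Multiply over the rows. The bound on the maximum follows from Jensen's inequality. ∎

### B.1 Proof of Lemma 1

**• Step 1: Two expressions for $V$.** Put $F=F_m(w)=\nabla L_m/L_m$ and $H=\nabla^2L_m/L_m$. Then $\nabla F=H-FF^\top$. All of these are bounded, since $\sigma>0$ and $L_m\ge e^{-4b}$. As $\sum_mL_m=1$, both $F$ and $H$ have mean zero given $w$. Differentiating the Gaussian likelihood gives $F=\mathbb E[X^\top z/\sigma\mid w,m]$, so
$$V=\mathbb E\langle F,X^\top z/\sigma\rangle.\tag{7}$$

Write $P=\nu I+P^\circ$ with $\nu=N/d$, and let $A=\mathbb E[P^\circ\mid w,m]$. Apply (4) with $G=PF$, and use $PX^\top=X^\top$ together with (7):
$$0=\mathbb E\langle F,P^\circ S\rangle+V-\nu V+\mathbb E\langle A,H\rangle-\mathbb E\,F^\top AF.$$

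We next bound $A$. Rotation invariance gives $\mathbb E[X^\top X\mid P]=dP$. By Jensen's inequality and Fact 1(b), $\mathbb Ee^{d|\langle G,P\rangle|/4}\le2e^{N/8}$ for every symmetric traceless $G$ with $\|G\|_F=1$. Given $(w,m)$, the law of $X$ has density at most $e^{4b}$ with respect to its Gaussian law. Jensen's inequality again gives
$$\|A\|_F\le\eta:=C(N+b)/d.$$
Since $A$ is traceless and $\mathbb E\|H^\circ\|_F=\mathbb Eh$, we obtain
$$V\le-\mathbb E\langle F,P^\circ S\rangle+(\nu+\eta)V+\eta\,\mathbb Eh.\tag{8}$$

**• Step 2: Mixing them.** Put $\omega=1/(\sigma^2+d^2/J)$ and $\alpha=\sigma^2\omega\in(0,1)$. Then $\alpha^2/\sigma^2+(1-\alpha)^2J/d^2=\omega$. Adding $\alpha$ times (7) to $1-\alpha$ times (8) gives
$$V\le\mathbb E\langle F,\xi\rangle+(\nu+\eta)V+\eta\,\mathbb Eh,\qquad\xi=\alpha X^\top z/\sigma-(1-\alpha)P^\circ S.\tag{9}$$

Let $e=S/|S|$, or any unit vector if $S=0$, and write $\xi=\xi_0e+\xi_\perp$ with $\xi_\perp\perp e$. Given $w$, the two terms of $\xi$ are uncorrelated because $z$ is centered. Moreover,
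$$\mathbb E|X^\top z|^2=Nd,\quad\mathbb E\langle e,X^\top z\rangle^2=N,\quad\mathbb E|P^\circ e|^2=\nu(1-\nu),\quad\mathbb E\langle e,P^\circ e\rangle^2=\frac{2\nu(1-\nu)}{d+2}.$$
The last value is the variance of a Beta$(N/2,(d-N)/2)$ variable. It follows that $\mathbb E|\xi|^2\le Nd\omega$ and $\mathbb E\xi_0^2\le2N\omega$.

**• Step 3: Using the size of the increment.** Given $w$, the law of $\xi$ is invariant under rotations that fix $e$. So $\xi_\perp=|\xi_\perp|\theta$, where $\theta$ is uniform on the unit sphere of $e^\perp$ and independent of $|\xi_\perp|$.

Given $w$, there are also at most $e^b$ directions $a_j=F_j(w)/|F_j(w)|$, where we set $a_j=0$ if $F_j(w)=0$. We have
$$\langle F,\xi\rangle\le|F|\Big(|\xi_0|+|\xi_\perp|\max_j\langle a_j,\theta\rangle_+\Big).$$
Cauchy–Schwarz and Fact 1(a) give $\mathbb E\langle F,\xi\rangle\le\sqrt{VV_0}\le(V+V_0)/2$, where
$$V_0=N\omega\Big(\sqrt2+\sqrt{(2b+2)d/(d-1)}\Big)^2=(1+o(1))\,2Nb\,\omega.$$
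Substituting in (9) yields $(1-2\nu-2\eta)V\le V_0+2\eta\,\mathbb Eh$. Since $\nu,\eta\to0$, the lemma follows. ∎

### B.2 Proof of Lemma 2

**• Step 1: The bound that uses noise.** We have $\nabla^2L_j(w)=\sigma^{-2}\,\mathbb E[1_{m=j}X^\top(zz^\top-I)X\mid w]$. Choose symmetric traceless matrices $G_j$ with $\|G_j\|_F\le1$ and $\langle G_j,\nabla^2L_j\rangle=\|(\nabla^2L_j)^\circ\|_F$. Then
$$h(w)\le\sigma^{-2}\,\mathbb E\max_j\big(|z^\top XG_jX^\top z|+|\langle G_j,X^\top X\rangle|\big)\le CNb/\sigma^2.$$
Here we applied Fact 1(b) to each term. For the first term we used it with one row, since $X^\top z$ is $|z|$ times an independent standard Gaussian vector.

**• Step 2: Frequency bands.** Write $X=(XX^\top)^{1/2}U$. The matrix $U$ has uniformly random orthonormal rows $U_1,\dots,U_N$, and is independent of the first factor. Hence
$$L_m(w)=\mathbb E_U\,q_m(U,Uw),\qquad q_m\ge0,\qquad\sum_mq_m=1,$$
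where the functions $q_m(U,\cdot)$ on $\mathbb R^N$ have bounded derivatives, uniformly in $U$.

Let $\mathcal K_a$ be the Fejér kernel, a probability density with Fourier transform $(1-|\cdot|/a)_+$. Put $\varphi=((N+1)\mathcal K_{N+1}-\mathcal K_1)/N$. Its transform equals $1$ on $[-1,1]$ and vanishes outside $[-N-1,N+1]$, and $\|\varphi\|_1\le1+2/N$.

For $\kappa\in2^{\mathbb Z}$, put $\varphi_\kappa(a)=\prod_{i\le N}\kappa\varphi(\kappa a_i)$ and $\psi_\kappa=\varphi_{2\kappa}-\varphi_\kappa$. Then $\|\psi_\kappa\|_1\le2e^2$, and the spectrum of $\psi_\kappa$ lies in $\{\kappa\le\|\cdot\|_\infty\le4N\kappa\}$. Let $q_{m,\kappa}=\psi_\kappa*q_m$. Bernstein's inequality for band-limited $L^1$ functions gives
$$\sum_m|\partial_i\partial_jq_{m,\kappa}|\le\|\partial_i\partial_j\psi_\kappa\|_1\le CN^2\kappa^2.\tag{10}$$

Define $h_\kappa$ like $h$, with $q_{m,\kappa}$ in place of $q_m$. The series $\sum_\kappa\nabla^2q_{m,\kappa}$ telescopes and converges boundedly to $\nabla^2q_m$. Therefore $h\le\sum_\kappa h_\kappa$.

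The Hessian of $w\mapsto q_{m,\kappa}(U,Uw)$ is $\sum_{i,j}(\partial_i\partial_jq_{m,\kappa})U_iU_j^\top$. For matrices $G_m$ as in Fact 1(b) and a uniform unit vector $\theta$, that fact gives $\mathbb E\max_m|\theta^\top G_m\theta|\le Cb/d$. Polarization extends this to $\mathbb E\max_m|U_i^\top G_mU_j|\le Cb/d$. Choosing the $G_m$ as in Step 1 and using (10), we get
$$\sup_wh_\kappa(w)\le CN^4b\,\kappa^2/d.\tag{11}$$

**• Step 3: Averaging removes high frequencies.** Let $f\in L^2(\mathbb R^d)$ have spectrum in $\{|\xi|\le\lambda\}$. For each $U$, let $g_U:\mathbb R^N\to[-1,1]$ have compact spectrum in $\{|\cdot|\ge\kappa\}$. Put $\rho=\kappa/\lambda$. We claim that
$$\|f\cdot\mathbb E_Ug_U(U\cdot)\|_2\le2\sqrt p\,\|f\|_2,\qquad p=2^{N/2}(1+\rho^2/8)^{-(d-N)/2}.\tag{12}$$

Consider the random cone $\mathcal C_U=\{\xi:|P\xi|\ge\frac\rho2|(I-P)\xi|\}$. A fixed $\xi\ne0$ lies in it with probability $\mathbb P(\chi^2_N\ge\frac{\rho^2}4\chi^2_{d-N})$. By the exponential Markov inequality with parameter $1/4$, this is at most $p$.

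Split $f=f'_U+f''_U$, where $f''_U$ carries the frequencies with $|P\xi|>\kappa/2$. These lie in $\mathcal C_U$, so $\mathbb E\|f''_U\|_2^2\le p\|f\|_2^2$. Thus $f''_U$ contributes at most $\sqrt p\,\|f\|_2$ to (12).

Multiplication by $g_U(U\cdot)$ shifts frequencies by vectors in the range of $P$ of length at least $\kappa$. So every frequency of $\Phi_U=f'_U\cdot g_U(U\cdot)$ satisfies $|P\xi|\ge\kappa/2$ and $|(I-P)\xi|\le\lambda$, and hence lies in $\mathcal C_U$. By Cauchy–Schwarz, $|\mathbb E\hat\Phi_U(\xi)|^2\le p\,\mathbb E|\hat\Phi_U(\xi)|^2$ for almost every $\xi$. Plancherel's theorem gives $\|\mathbb E\Phi_U\|_2\le\sqrt p\,\|f\|_2$, which proves (12).

The function $h_\kappa$ is at most the sum of the absolute values of $e^bd^2$ Hessian entries. By (10), each entry is $CN^4\kappa^2$ times an average of the kind in (12). For $N\le d/2$ this gives
$$\int|f|^2h_\kappa\le\|f\|_2\|fh_\kappa\|_2\le Ce^{N+b}d^6\kappa^2(1+\rho^2/8)^{-d/8}\|f\|_2^2.$$

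Put $\rho_0^2=C_1(N+b)/d$, which is at most $1$ for large $d$. For $\rho\ge\rho_0$ and $d\ge32$, we have $(1+\rho^2/8)^{-d/8}\le64\rho^{-4}e^{-d\rho_0^2/256}$. Since $b\ge\log d$, a large enough absolute constant $C_1$ gives
$$\int|f|^2h_\kappa\le\frac{\lambda^2}{d^2}\Big(\frac{\rho_0\lambda}{\kappa}\Big)^2\|f\|_2^2\qquad\text{whenever }\kappa\ge\rho_0\lambda.\tag{13}$$

**• Step 4: Summing the bands.** Let $u=\sqrt\pi$. For $\lambda\in2^{\mathbb Z}$, let $u_\lambda$ be its part with frequencies in $\lambda/2<|\xi|\le\lambda$. Then $\sum_\lambda\lambda^2\|u_\lambda\|_2^2\le4\|\nabla u\|_2^2=J$.

For each $\kappa$, write $u=u^-_\kappa+u^+_\kappa$, where $u^-_\kappa=\sum_{\lambda\le\kappa/\rho_0}u_\lambda$. Over the pairs with $\rho_0\lambda\le\kappa$, the weights $\rho_0\lambda/\kappa$ sum to at most $2$ in either index. The triangle inequality in $L^2(h_\kappa\,dw)$, then (13), then Cauchy–Schwarz give
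$$\sum_\kappa\int|u^-_\kappa|^2h_\kappa\le\frac1{d^2}\sum_\kappa\Big(\sum_{\lambda\le\kappa/\rho_0}\frac{\rho_0\lambda}\kappa\,\lambda\|u_\lambda\|_2\Big)^2\le\frac{4J}{d^2}.$$
By (11),
$$\sum_\kappa\int|u^+_\kappa|^2h_\kappa\le\frac{CN^4b}d\sum_\lambda\|u_\lambda\|_2^2\sum_{\kappa<\rho_0\lambda}\kappa^2\le\frac{CN^4b\,\rho_0^2J}d.$$
Finally, $\mathbb Eh=\int u^2h$ is at most twice the sum of these two bounds, which is at most $CN^4b(N+b)J/d^2$. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

Put $\varrho=v_t^\top\Sigma_{t-1}v_t$. One step of (1) increases $\log\det\Lambda+\sigma^2\operatorname{tr}\Lambda$ by
$$\log\Big(1+\frac{\epsilon_t\varrho}{\sigma^2+\varrho}\Big)+\frac{\epsilon_t\sigma^2}{\sigma^2+\varrho}=\epsilon_t+O(\epsilon_t^2).$$
Let $\Psi(x)=\log\frac1x+\sigma^2(\frac1x-1)$, and let $x_1,\dots,x_r$ be the eigenvalues of $\Sigma_T$. Summing over $t$ gives
$$\sum_i\Psi(x_i)=\frac{2NB}{d^2}+o(1).$$

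By Theorem 1(i), $\frac1r\sum_ix_i\le\delta+o(1)$. Since $\Psi$ is convex and decreasing, $2NB/d^2\ge r\Psi(\delta)-o(1)$.

For cyclic heads and equal budgets, $\Sigma_T$ is diagonal in the given basis and its entries differ by $o(1)$. If $2NB/d^2=r\Psi(\delta)+o(1)$, they all equal $\delta+o(1)$, and Theorem 1(ii) applies. ∎

### C.2 Proof of Corollary 2

Adding $cuu^\top$ to $\Lambda$ increases $1/(u^\top\Lambda^{-1}u)$ by exactly $c$. At $\sigma=0$, each task of phase $j$ therefore multiplies $1/(u_j^\top\Lambda^{-1}u_j)$ by $1+\epsilon_t$. In the limit $d\to\infty$, the matrix after $j$ phases is
$$\Lambda^{(j)}=I+\sum_{i\le j}c_iu_iu_i^\top,\qquad c_j=\frac{e^{\beta p_j}-1}{u_j^\top(\Lambda^{(j-1)})^{-1}u_j}.$$

Let $c^*$ be the $r$-th largest entry of the list made of $c_1,\dots,c_j$ and $r$ ones. We claim that $u^\top(\Lambda^{(j)})^{-1}u=\Theta(1/c^*)$ for every $u\in\{u_0,u_{j+1},\dots,u_n\}$.

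For the upper bound, either $c^*=1$, or $r$ linearly independent heads have coefficients at least $c^*$. In both cases $\Lambda^{(j)}\succeq c^*I/C$.

For the lower bound, at most $r-1$ coefficients exceed $c^*$. Choose a unit vector $\xi$ orthogonal to their heads and not orthogonal to $u$. It can be taken from a finite list that does not depend on $\beta$. Then
$$u^\top(\Lambda^{(j)})^{-1}u\ge\frac{\langle u,\xi\rangle^2}{\xi^\top\Lambda^{(j)}\xi}\ge\frac{\langle u,\xi\rangle^2}{(n+1)c^*},$$
which proves the claim.

Consequently $c_{j+1}=\Theta(e^{\beta p_{j+1}}c^*)$. Up to constant factors, phase $j+1$ multiplies the smallest of the $r$ largest entries by $e^{\beta p_{j+1}}$ and leaves the other $r-1$ unchanged. By induction, these entries are $\Theta(e^{\beta\ell_1}),\dots,\Theta(e^{\beta\ell_r})$, where $\ell_1,\dots,\ell_r$ are the machine loads. The claim for $j=n$ and $u=u_0$, together with Theorem 1, completes the proof. ∎
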